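# On the length of descriptors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This work takes up three problems about the descriptors with which Magri [1] defined shared information. *Problem one* is to shorten a descriptor without raising its value by much. *Problem two* is to determine how many levels are unavoidable for a given accuracy. *Problem three* is to find a communication task in which the levels have an operational meaning.

We first recall the background. Williams and Beer [2] proposed splitting the information that several sources carry about a target into shared, unique and synergistic parts. Magri's construction uses a descriptor, which is a tree whose leaves are the outcomes of the target. Each split of the tree is charged the least information that any source has about it, and the shared information is the smallest total charge. Magri showed that inserting levels never raises the charge, so that binary splits suffice. A single level returns the smallest mutual information between a source and the target, and $m-1$ levels return the exact value for a target with $m$ outcomes. We know of no earlier study of the lengths in between.

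A separate line of work compares unique information with secret key rates [3, 4, 5]. Its obstacle is *consistency*: subtracting the unique information of a source from its mutual information must leave the same shared information for both sources. James, Emenheiser and Crutchfield [4] showed that three of four standard key rates are inconsistent. For the fourth, the one-way rate with the target speaking, they found no counterexample. Rauh et al. [5] report that this rate is inconsistent too.

We answer problems one and two up to constant factors in the exponent. Fix the number of sources $K\ge2$ and $\delta>0$. For large $m$ and $0\le\Delta\le(1-1/K-\delta)\log m$, the number of levels needed to come within $\Delta$ bits of the shared information is

$$\Big(m^{1/(1+\Delta)}\,\log m\Big)^{\Theta(1)}\tag{1}$$

in the worst case over sources with arbitrary finite alphabets. For $\Delta\ge(1-1/K)\log m$, one level suffices. The upper bound comes from a procedure that balances any descriptor, and the lower bound from two explicit examples.

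We answer problem three for two sources. Up to a factor of about two, the levels of a randomized descriptor are rounds of one-way key agreement in which each key is published after use. The total key rate over arbitrarily many rounds equals the per-copy limit of Magri's unique information, and so it is consistent. For every fixed number of rounds, consistency can fail by arbitrarily many bits.

### 1.1 Notations and conventions

Sources, targets, messages and keys have finite alphabets. Logarithms are in base two, $h$ is the binary entropy function, and $x^+=\max\{x,0\}$. The support of the target $Y$ is $\mathbb Y$.

We abbreviate $A_1{:}\dots{:}A_K$ to $\mathbf A$, and call the sources $A$ and $B$ when $K=2$. For $n$ independent copies of a system, $A_{(s)}$ is the $s$-th copy of $A$ and $A^{(n)}$ is the tuple of all $n$ copies.

## 2 Descriptors of bounded length

A *descriptor of length $L$* is a sequence $\mathcal T=(T_0,\dots,T_L)$ of functions of $Y$ such that $T_0$ is constant, each $T_t$ determines $T_{t-1}$, and $T_L$ determines $Y$. This is the chain of [1], numbered from its coarse end. We allow consecutive levels to coincide.

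The values of the $T_t$ are the nodes of a tree. If $\tau$ is a value of $T_{t-1}$, we write $T_\tau$ for the next variable $T_t$. Sums over $\tau$ run over the nodes of levels $0,\dots,L-1$. Magri's measures are

$$I(\mathbf A;\mathcal T)=\sum_\tau p(\tau)\min_k I(A_k;T_\tau\mid\tau),\qquad I(\mathbf A;Y)=\min_{\mathcal T}I(\mathbf A;\mathcal T).\tag{2}$$

Let $I_L(\mathbf A;Y)$ be the minimum over descriptors of length $L$. We define $\Lambda_K(m,\Delta)$ as the least $L\ge1$ such that

$$I_L(\mathbf A;Y)\le I(\mathbf A;Y)+\Delta$$

for every system with $K$ sources and $|\mathbb Y|\le m$. For $m\ge2$ we have $\Lambda_K(m,\Delta)\le m-1$.

We also need *randomized descriptors*. Here the $T_t$ are finite random variables that are jointly independent of the sources given $Y$, and $T_0$ is independent of $Y$. As before, $T_t$ determines $T_{t-1}$ and $T_L$ determines $Y$. Let $\tilde I_L\le I_L$ be the infimum of $I(\mathbf A;\mathcal T)$ over randomized descriptors of length $L$. By the chain rule, the expansion of [1] still holds:

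$$\sum_\tau p(\tau)\,I(A_k;T_\tau\mid\tau)=I(A_k;Y).\tag{3}$$

For two sources, put $\operatorname{adv}(\tau)=I(A;T_\tau\mid\tau)-I(B;T_\tau\mid\tau)$. The information unique to $A$ is then

$$I(A;Y)-I(A{:}B;\mathcal T)=\sum_\tau p(\tau)\operatorname{adv}(\tau)^+.\tag{4}$$

## 3 Addressing problem one

Label each node of a descriptor with a source that attains the minimum in Equation (2). A very long descriptor contains long chains of nodes, each of which splits off a few small sets of outcomes. We replace such a chain by $K$ nodes, the $k$-th of which splits off all the sets that had label $k$.

This reorders the splits, which can change their charges. However, the total increase is at most $\log(eK)$ times the probability of the sets that were split off, whatever the length of the chain. Applying the replacement at $r$ scales of cardinality gives (Theorem 1)

$$\Lambda_K\big(m,\;r\log(eK)\big)\le(K+1)\,r\,m^{1/r},\qquad r=1,2,\dots\tag{5}$$

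For example, with two sources, $6\sqrt m$ levels always come within five bits of the shared information. Cutting a tree by subtree size is a standard idea from the balancing of formulas [6]. The step specific to descriptors is the bound on the cost of reordering.

At the other extreme, the descriptor of length one errs by at most $(1-1/K)\log m$ bits (Theorem 2).

## 4 Addressing problem two

We use one example for each factor in Equation (1). Both lower bounds hold even for randomized descriptors.

**Example Hash.** The target is a uniform string $Y=(W_1,\dots,W_N)$ of $b$-bit symbols. For a list of positions $J=(j_1,\dots,j_s)$, define the source

$$A_J=\big(g_1,\dots,g_s,\;g_1(W_{\le j_1}),\dots,g_s(W_{\le j_s})\big).$$

The $g_i$ are uniformly random functions with $b$-bit values, independent of each other and of $Y$. Thus a source observes a random tree code, of the kind used in sequential decoding [7].

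Let $K$ divide $N$, and let $A_k$ use all positions not congruent to $k$ modulo $K$. For large $b$, revealing the symbols one by one is cheap, because each symbol can be charged to the source that skips it. Yet the sources have nearly the same mutual information with the target under *every* distribution of $Y$, so no single level can separate them by more than $b$ bits. This gives (Theorem 4)

$$\tilde I_L(\mathbf A;Y)-I(\mathbf A;Y)\ge(1-1/K)Nb-KN-Lb.\tag{6}$$

Here $Nb=\log|\mathbb Y|$. Letting $b$ grow slowly shows that, in the worst case, $o(\log m)$ levels are no better than one level to leading order.

**Example Race.** Fix $d\ge1$ and draw $j$ uniformly from $\{1,\dots,d\}$. Draw two $d$-bit numbers $X<X'$ as follows. They share their first $j-1$ bits, which are uniform. Their $j$-th bits are $0$ and $1$, and their remaining bits are independent and uniform. With an independent uniform bit $\sigma$, put

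$$U=2X+\sigma,\qquad V=2X'+1-\sigma,\qquad G=(U,V).$$

Then $U<V$, and the two positions have opposite parity. Attach independent fair bits $\alpha$ to $U$ and $\beta$ to $V$. The target is the first position whose bit is one:

$$Y=\begin{cases}U&\text{if }\alpha=1,\\ V&\text{if }\alpha=0,\ \beta=1,\\ \infty&\text{if }\alpha=\beta=0.\end{cases}$$

It has $2^{d+1}+1$ outcomes. Source $A$ sees $G$ and the bit at the even position. Source $B$ sees $G$ and the bit at the odd position.

An optimal descriptor tests the positions in increasing order. We show that a nearly optimal one must usually test $U$ before $V$. Since a descriptor does not see $G$, it must respect the order at all $d$ scales at once. Using pairs at every scale to force depth is an idea from depth-robust graphs [8, 9]. For $0<\kappa<1$ we obtain (Theorem 6)

$$\tilde I_L(A{:}B;Y)-I(A{:}B;Y)\ge2^{-16}\kappa^4\qquad\text{whenever }2L\le2^{(1-\kappa)d}.\tag{7}$$

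A sufficiently small constant tolerance therefore requires $\Omega(m^{1-\kappa})$ levels. The gaps add up over independent copies (Theorem 7), which yields

$$\log\Lambda_K(m,\Delta)\ge2^{-21}\,\frac{\log m}{1+\Delta}-\frac52\qquad\text{for all }K,m\ge2,\ \Delta\ge0.\tag{8}$$

Equations (5), (6) and (8) together give Equation (1) (Theorem 8).

## 5 Addressing problem three

Alice holds $Y^{(n)}$, Bob holds $A^{(n)}$ and Eve holds $B^{(n)}$. From her data and private randomness, Alice computes messages $M_1,\dots,M_R$ and keys $S_1,\dots,S_R$, with $S_j\in\mathbb S_j$. In round $j$ she broadcasts $M_j$, after which the public record is

$$\Pi_j=(M_1,S_1,\dots,M_{j-1},S_{j-1},M_j).$$

Bob forms an estimate $\hat S_j$ from $A^{(n)}$ and $\Pi_j$. The key is then used, expires, and is published. We require that, for each $j$, as $n\to\infty$,

$$P(\hat S_j\ne S_j)\to0,\qquad\log|\mathbb S_j|-H(S_j\mid B^{(n)},\Pi_j)\to0.\tag{9}$$

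Let $C_R(A\|B)$ be the supremum of the achievable total rates $\liminf_n\frac1n\sum_j\log|\mathbb S_j|$. The rate $C_1$ is the one-way secret key rate of Ahlswede and Csiszár [10]. Their method extends to $R$ rounds and gives (Theorem 9)

$$C_R(A\|B)=\sup_{\mathcal T}\sum_{j=1}^R\Big[I(A;T_{2j}\mid T_{2j-1})-I(B;T_{2j}\mid T_{2j-1})\Big],\tag{10}$$

where $\mathcal T$ ranges over randomized descriptors of length $2R+1$. Rounds and levels therefore agree up to a factor of about two:

$$I(A;Y)-\tilde I_R(A{:}B;Y)\;\le\;C_R(A\|B)\;\le\;I(A;Y)-\tilde I_{2R+1}(A{:}B;Y).\tag{11}$$

On many copies the randomization can be removed (Theorem 10), so that

$$C_\infty(A\|B)\triangleq\sup_RC_R(A\|B)=I(A;Y)-\lim_{n\to\infty}\frac1nI\big(A^{(n)}{:}B^{(n)};Y^{(n)}\big).\tag{12}$$

The limit is symmetric in the two sources. Hence $C_\infty$ is a consistent measure of unique information.

The examples of Section 4 now become statements about keys (Theorem 11). We always have $C_R\le R\,C_1$, and Hash shows that the factor $R$ cannot be improved. Hash also shows that $C_R$ is inconsistent by an unbounded amount for every fixed $R$. Race shows that approaching $C_\infty$ within a constant depending on $\kappa$ can take $\Omega(|\mathbb Y|^{1-\kappa})$ rounds.

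## 6 Discussion

The length of a descriptor matters for two different reasons. In Hash, each of about $\log m$ pieces of the target must be revealed before the next can be charged cheaply. In Race, only a bounded number of bits depends on the order of the splits, but recovering them requires a very fine order. Equation (5) shows that these two effects account for the worst case, up to constants in the exponent. We have not optimized those constants.

Related questions have been asked for two-party protocols. Ada et al. [11] proved trade-offs between privacy and communication for auctions, where the perfectly private protocol also tests values one at a time. Braverman and Schneider [12] gave an upper bound, exponential in the size of the input alphabet, on the number of rounds needed to approximate information complexity. They asked for the true dependence on the alphabet. Our cost function is different, and our results do not settle their question.

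The limit in Equation (12) is needed, because the additivity stated in [1] does not hold in general. Let $Y$ and $Z$ be independent fair bits, $A=Y\wedge Z$ and $B=Y\vee Z$. A binary target has only one split, so the shared information is $I(A;Y)=I(B;Y)$. On two copies, take $T_1=Y_{(1)}\wedge Y_{(2)}$. Then

$$H(T_1\mid A^{(2)})=\tfrac38h(\tfrac13)+\tfrac9{16}h(\tfrac19)\approx0.627,\qquad H(T_1\mid B^{(2)})=\tfrac9{16}h(\tfrac49)\approx0.557.$$

By Equation (4), $B^{(2)}$ has positive unique information.

Two questions remain open. Equation (5) applies to the multiple information of [1], where the target is the tuple of all the sources, but our examples are not of that form. Also, Equation (5) concerns deterministic descriptors, so it gives no upper bound on the number of rounds needed to approach $C_\infty$.

## A Supporting proofs

### A.1 Shortening a descriptor

In this subsection descriptors are deterministic, and we identify each node with its set of outcomes. Write $p_k(a,S)=P(A_k=a,\,Y\in S)$. For an internal node $S$, put

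$$\Phi_k(S)=\sum_{E\text{ child of }S}\ \sum_ap_k(a,E)\log\frac{p_k(a,S)}{p_k(a,E)}=p(S)\,H(T_S\mid A_k,S).$$

Every summand is non-negative. The chain rule gives

$$I(\mathbf A;\mathcal T)=H(Y)-\sum_S\max_k\Phi_k(S),\qquad\sum_S\Phi_k(S)=H(Y\mid A_k).\tag{13}$$

**Theorem 1 (Balancing).** *Let $|\mathbb Y|\le m$, with $m\ge2$, and let $r\ge1$ be an integer. For every descriptor $\mathcal T$ there is a descriptor $\mathcal T'$ of length at most $(K+1)\,r\,m^{1/r}$ with*

$$I(\mathbf A;\mathcal T')\le I(\mathbf A;\mathcal T)+r\log(eK).$$

*Proof.* Fix a real $q>1$. We show by induction on $r\ge0$ that if $|\mathbb Y|\le q^r$, then length at most $(K+1)qr$ can be reached with an increase of at most $r\log(eK)$. The theorem is the case $q=m^{1/r}$. For $r=0$ the tree is a single leaf.

Let $r\ge1$, and call a node *heavy* if it has more than $q^{r-1}$ outcomes. If the root is not heavy, the induction hypothesis applies. Otherwise, call a non-heavy child of a heavy node a *piece*. The pieces partition $\mathbb Y$. Call a heavy node a *link* if it has exactly one heavy child, and a *junction* otherwise.

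*The replacement.* Consider a maximal chain of links $S_1\supseteq\dots\supseteq S_\ell$, and let $S_{\ell+1}$ be the junction that follows it. Label each link with an index $k$ maximizing $\Phi_k$, and give its pieces the same label. Let $F_k$ be the union of the chain's pieces of label $k$, and let $F=\bigcup_kF_k=S_1\setminus S_{\ell+1}$. Replace the chain by the nodes

$$S'_k=S_1\setminus(F_1\cup\dots\cup F_{k-1}),\qquad k=1,\dots,K.$$

The children of $S'_k$ are the pieces of label $k$ and the node $S'_{k+1}$, where $S'_{K+1}=S_{\ell+1}$.

*Its cost.* Since $x\log(y/x)\le(y-x)\log e$, the child $S_{i+1}$ contributes at most $(p(S_i)-p(S_{i+1}))\log e$ to $\Phi_k(S_i)$. Also $S_i\subseteq S_1$. So the old chain contributes at most

$$p(F)\log e+\sum_k\ \sum_{\text{pieces }E\subseteq F_k}\ \sum_ap_k(a,E)\log\frac{p_k(a,S_1)}{p_k(a,E)}$$

to $\sum_S\max_k\Phi_k(S)$. The new chain contributes at least the same triple sum with $S'_k$ in place of $S_1$. Because $F_k\subseteq S'_k$ and $S_1\setminus S'_k\subseteq F\setminus F_k$, whenever $p_k(a,F_k)>0$ we have

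$$\frac{p_k(a,S_1)}{p_k(a,S'_k)}=1+\frac{p_k(a,S_1\setminus S'_k)}{p_k(a,S'_k)}\le\frac{p_k(a,F)}{p_k(a,F_k)}.$$

By Equation (13) and the log-sum inequality, the value of the descriptor rises by at most

$$\begin{aligned}p(F)\log e+\sum_k\sum_ap_k(a,F_k)\log\frac{p_k(a,F)}{p_k(a,F_k)}&\le p(F)\log e+\sum_kp(F_k)\log\frac{p(F)}{p(F_k)}\\&\le p(F)\log(eK).\end{aligned}$$

Different chains have disjoint sets $F$. Replacing all of them costs at most $\log(eK)$.

*The new length.* The heavy nodes with no heavy child are disjoint, so there are $z<q$ of them. At most $z-1$ nodes have two or more heavy children. A maximal downward path of heavy nodes thus contains at most $z$ junctions. It contains at most $z$ chains, since each chain is followed by a junction. After the replacement, every piece is therefore at depth at most $(K+1)q$.

Finally, apply the induction hypothesis below each piece $E$, to the distribution conditioned on $Y\in E$. This adds at most $(K+1)q(r-1)$ levels and costs at most $\sum_Ep(E)(r-1)\log(eK)=(r-1)\log(eK)$. ∎

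**Theorem 2 (One level).** *Every system satisfies $I_1(\mathbf A;Y)-I(\mathbf A;Y)\le(1-1/K)H(Y)$.*

*Proof.* Let $H^*=\max_kH(Y\mid A_k)$, so that $I_1=H(Y)-H^*$. Equation (13) gives $I\ge H(Y)-KH^*$, and also $I\ge0$. The difference is thus at most both $(K-1)H^*$ and $H(Y)-H^*$. Average these bounds with weights $1/K$ and $1-1/K$. ∎

### A.2 Properties of example Hash

Let $f_J(p)$ be the value of $I(A_J;Y)$ when $Y$ has an arbitrary distribution $p$. It equals the entropy of the hash values given the functions. Lists may contain repeated positions.

**Theorem 3 (Random hashes).**

1. *For every $p$, adding an entry to $J$ increases $f_J(p)$ by an amount between $0$ and $b$.*
2. *For every $p$, raising an entry of $J$ does not decrease $f_J(p)$.*
3. *If $0\le f_J(p)-f_{J'}(p)\le b$ for every $p$, then every node of every randomized descriptor satisfies*
$$|I(A_J;T_\tau\mid\tau)-I(A_{J'};T_\tau\mid\tau)|\le b.$$
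4. *If $Y$ is uniform and $J$ consists of $s$ distinct positions, then*
$$\sum_{j\in J}I(A_J;W_j\mid W_{<j})\ge s(b-1),\qquad\sum_{j\notin J}I(A_J;W_j\mid W_{<j})\le s,$$
*and $s(b-1)\le I(A_J;Y)\le sb$.*

*Proof.* Property one is the chain rule.

For property two, it suffices to raise one entry from $j$ to $j+1$. Conditioning on the other functions and hash values only changes the distribution of $Y$, so we may assume that there is a single entry. Represent $W_{j+1}$ as $\varphi(W_{\le j})$, where $\varphi$ is a random function independent of $W_{\le j}$. To do so, sample each $\varphi(w)$ from the law of $W_{j+1}$ given $W_{\le j}=w$. Let $g$ and $g'$ be the hash functions for positions $j$ and $j+1$. For each fixed $\varphi$, the map $w\mapsto g'(w,\varphi(w))$ is a uniformly random function. Hence

$$H\big(g'(W_{\le j+1})\mid g'\big)\ge H\big(g'(W_{\le j+1})\mid g',\varphi\big)=H\big(g(W_{\le j})\mid g\big).$$

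For property three, let $p_\tau$ be the law of $Y$ given $\tau$. The sources are independent of the descriptor given $Y$, so

$$I(A_J;T_\tau\mid\tau)=f_J(p_\tau)-\sum_{\tau'\text{ child of }\tau}p(\tau'\mid\tau)f_J(p_{\tau'}).$$

Subtracting the same identity for $J'$ leaves a difference of two numbers in $[0,b]$.

For property four, let $g$ be the function at position $j\in J$. Fix $W_{<j}$. Two independent draws of $W_j$ have the same hash value with probability at most $2\cdot2^{-b}$, on average over $g$. Entropy is at least the negative logarithm of the collision probability. By Jensen's inequality,

$$I(A_J;W_j\mid W_{<j})\ge H\big(g(W_{\le j})\mid g,W_{<j}\big)\ge b-1.$$

The sum of the left side over all positions is $I(A_J;Y)\le sb$. The remaining claims follow. ∎

**Theorem 4 (Gap for Hash).** *If $K\ge2$ divides $N$, the $K$ sources of example Hash satisfy Equation (6) for every $L\ge1$.*

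*Proof.* Let $J_k$ list the positions of $A_k$ in increasing order. Each list has $s=(1-1/K)N$ entries, and $J_K\le J_k\le J_1$ entrywise. Moreover, $J_1$ is obtained by adding one to every entry of $J_K$. So $J_1$ without its last entry is entrywise at most $J_K$ without its first entry. Properties one and two of Theorem 3 give

$$f_{J_K}\le f_{J_k}\le f_{J_1}\le f_{J_K}+b.$$

By property three, the minimum in Equation (2) is at least $I(A_1;T_\tau\mid\tau)-b$. The nodes of each level have total probability one. Equation (3) and property four then give

$$\tilde I_L\ge I(A_1;Y)-Lb\ge s(b-1)-Lb.$$

Now take $T_t=W_{\le t}$, and charge level $t$ to the source that skips position $t$. Property four gives $I\le Ks$. The gap is therefore at least $sb-(K+1)s-Lb$, and $(K+1)s\le KN$. ∎

### A.3 Properties of example Race

**Theorem 5 (Few time steps cannot respect the order).** *Let $0<\kappa<1$ and $2L\le2^{(1-\kappa)d}$. Every map $\theta:\{0,\dots,2^{d+1}-1\}\to\{1,\dots,L\}$ satisfies*

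$$P\big(\theta(U)\ge\theta(V)\big)\ge\kappa^4/16.$$

*Proof.* Put $\phi(x)=\theta(2x)+\theta(2x+1)$ and $\eta=P(\phi(X)\ge\phi(X'))$. If $\phi(X)\ge\phi(X')$, then $\theta(U)\ge\theta(V)$ for at least one value of $\sigma$. It suffices to prove $\eta\ge\kappa^4/8$.

Let $Z$ be a uniform $d$-bit string. Fix $j$ and a prefix $w$ of length $j-1$. For $i=0,1$, let $P_i$ be the law of $\phi(Z)$ given $Z_{<j}=w$ and $Z_j=i$. Put $\omega=\sum_x\min\{P_0(x),P_1(x)\}$.

Given $j$ and $w$, the variables $\phi(X)$ and $\phi(X')$ are independent, with laws $P_0$ and $P_1$. Both laws dominate the measure $\min\{P_0,P_1\}$. So the conditional probability $\eta_w$ of $\phi(X)\ge\phi(X')$ is at least $\omega^2/2$.

Given $Z_{<j}=w$, the best guess of $Z_j$ from $\phi(Z)$ errs with probability $\omega/2$. Fano's inequality and $h(x)\le2\sqrt x$ give

$$H\big(Z_j\mid\phi(Z),Z_{<j}=w\big)\le\sqrt{2\omega}\le(8\eta_w)^{1/4}.$$

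The map $\phi$ takes fewer than $2L$ values. By the chain rule and Jensen's inequality,

$$\kappa d\le d-\log(2L)\le H\big(Z\mid\phi(Z)\big)\le d\,(8\eta)^{1/4}.\qquad∎$$

**Theorem 6 (Gap for Race).** *Example Race satisfies $I(A{:}B;Y)=I(G;Y)$ and Equation (7).*

*Proof.* Let $\mathcal T$ be a randomized descriptor of length $L$. At every node, choose a source that attains the minimum in Equation (2). Given $G=(u,v)$, that source sees one of the bits $\alpha,\beta$. Call this bit $\xi_\tau$ and the other one $\bar\xi_\tau$. Both sources contain $G$, so the chain rule gives

$$I(A{:}B;\mathcal T)=I(G;Y)+\sum_{u,v}p(u,v)\,\varepsilon(u,v),\qquad\varepsilon(u,v)=\sum_\tau p(\tau\mid u,v)\,I(\xi_\tau;T_\tau\mid\tau,u,v).\tag{14}$$

*Step 1: the optimum.* Consider $T_t=\min\{Y,t\}$ for $t=0,\dots,2^{d+1}$. Its branching nodes are the sets $\{Y\ge t\}$, at which it asks whether $Y=t$. Condition on such a node and on $G=(u,v)$. If $t=u$, the answer is $\alpha$, which is independent of $\beta$. If $t=v$, then $\alpha$ is constant. For any other $t$, the answer is constant. In each case, the source of parity opposite to $t$ contributes zero to $\varepsilon$. Thus $I(A{:}B;Y)=I(G;Y)$.

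*Step 2: times.* Return to a general $\mathcal T$. Put $\lambda_y(\tau)=p(\tau\mid Y=y)$ and, where $\lambda_\infty(\tau)>0$, put $\rho_y(\tau)=\lambda_y(\tau)/\lambda_\infty(\tau)$. Let $Q$ be the law of the path $(\tau_0,\dots,\tau_L)$ given $Y=\infty$. On such a path, $\rho_y(\tau_0)=1$ and $\rho_y(\tau_L)=0$ for all $y\ne\infty$. The path therefore defines a map

$$\theta(y)=\min\{t:\rho_y(\tau_t)\le1/2\}\in\{1,\dots,L\}.$$

We claim that every pair $(u,v)$ in the support of $G$ satisfies

$$Q\big(\theta(u)\ge\theta(v)\big)\le2^{12}\,\varepsilon(u,v).\tag{15}$$

Averaging Equation (15) over $p(u,v)$ and applying Theorem 5 to each path gives $\sum p(u,v)\varepsilon(u,v)\ge2^{-16}\kappa^4$. With Equation (14), this is Equation (7).

It remains to prove the claim. From now on, $p$ and $I$ are conditioned on $G=(u,v)$. The descriptor depends on the system only through $Y$. So for $(\alpha,\beta)=(1,1),(1,0),(0,1),(0,0)$, the probability $p(\tau,\alpha,\beta)$ equals, respectively,

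$$\lambda_u(\tau)/4,\qquad\lambda_u(\tau)/4,\qquad\lambda_v(\tau)/4,\qquad\lambda_\infty(\tau)/4.$$

*Step 3: two lower bounds on $\varepsilon$.* Put

$$\iota(\tau)=p(\tau)I(\alpha;\beta\mid\tau),\qquad c(\tau)=p(\tau)I(\xi_\tau;T_\tau\mid\tau),\qquad c'(\tau)=p(\tau)I(\xi_\tau;T_\tau\mid\bar\xi_\tau,\tau).$$

Expanding $I(\xi_\tau;\bar\xi_\tau,T_\tau\mid\tau)$ in two ways gives

$$\iota(\tau)-\sum_{\tau'\text{ child of }\tau}\iota(\tau')=c(\tau)-c'(\tau).$$

The function $\iota$ vanishes at level $0$, where the bits are independent. It also vanishes at level $L$, because $Y$ determines $\alpha$. Let $\mathcal N$ be any set of nodes of which none is an ancestor of another. Summing the identity over all nodes, and then over the subtrees rooted in $\mathcal N$, gives

$$\sum_\tau c'(\tau)=\varepsilon(u,v),\qquad\sum_{\tau\in\mathcal N}\iota(\tau)\le\varepsilon(u,v).\tag{16}$$

*Step 4: two ways to break the order.* Consider only nodes with $\lambda_\infty>0$. Call a node *inverted* if $\rho_u\ge1/4$ and $\rho_v\le3/4$. Call a step $\tau\to\tau'$ a *tie* if, for both $y=u$ and $y=v$,

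$$\rho_y(\tau)\ge1/2\qquad\text{and}\qquad\rho_y(\tau')\le\tfrac23\rho_y(\tau).$$

Suppose that $t=\theta(v)\le\theta(u)$ and that the path has no inverted node. Since $\rho_u(\tau_{t-1})>1/2$, we must have $\rho_v(\tau_{t-1})>3/4$. Since $\rho_v(\tau_t)\le1/2$, we must have $\rho_u(\tau_t)<1/4$. Step $t$ is then a tie. So every path with $\theta(u)\ge\theta(v)$ contains an inverted node or a tie.

*Step 5: their probabilities.* Let a bit $\xi$ have probabilities proportional to $w_0,w_1$, and let a variable $Z$ have conditional laws $P_0,P_1$. Then

$$(w_0+w_1)\,I(\xi;Z)\ge\tfrac12\min\{w_0,w_1\}\,\big\|\sqrt{P_0}-\sqrt{P_1}\big\|_2^2.\tag{17}$$

Indeed, the left side is $\sum_iw_iD(P_i\|\bar P)$, where $\bar P$ is the law of $Z$. Equation (17) follows from the standard bound $D(P_i\|\bar P)\ge\|\sqrt{P_i}-\sqrt{\bar P}\|_2^2$ and the triangle inequality.

At an inverted node, apply Equation (17) with $\xi=\alpha$ and $Z=\beta$. Both weights $p(\tau,\alpha)$ are at least $\lambda_\infty(\tau)/8$. The probability of $\beta=1$ is $1/2$ given $\alpha=1$, and is $\rho_v/(1+\rho_v)\le3/7$ given $\alpha=0$. The squared distance is therefore at least

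$$2-2\big(\sqrt{3/14}+\sqrt{4/14}\big)>1/200.$$

Hence $\iota(\tau)\ge\lambda_\infty(\tau)/3200$. Taking $\mathcal N$ in Equation (16) to be the inverted nodes with no inverted proper ancestor gives

$$Q(\text{the path has an inverted node})\le3200\,\varepsilon(u,v).$$

At a node $\tau$ from which a tie starts, keep only the term $\bar\xi_\tau=0$ of $c'(\tau)$. On that event, $\xi_\tau$ distinguishes $Y=\infty$ from $Y=y$, where $y$ is $u$ or $v$. The weights $\lambda_\infty(\tau)/4$ and $\lambda_y(\tau)/4$ are at least $\lambda_\infty(\tau)/8$. Each tie satisfies $p(\tau'\mid\tau,y)\le\frac23\,p(\tau'\mid\tau,\infty)$. Since $(1-\sqrt{2/3})^2>1/30$, Equation (17) with $Z=T_\tau$ gives

$$c'(\tau)\ge\frac1{480}\sum_{\tau':\ \tau\to\tau'\text{ is a tie}}\lambda_\infty(\tau').$$

By Equation (16), $Q(\text{the path has a tie})\le480\,\varepsilon(u,v)$. As $3200+480<2^{12}$, Equation (15) follows. ∎

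### A.4 Independent copies and the proof of Equation (1)

The next proof uses the standard telescoping argument for two channels [10, 13].

**Theorem 7 (Gaps add up).** *For two sources and all $n,L\ge1$,*

$$\tilde I_L\big(A^{(n)}{:}B^{(n)};Y^{(n)}\big)\ge n\,\tilde I_L(A{:}B;Y),\qquad I\big(A^{(n)}{:}B^{(n)};Y^{(n)}\big)\le n\,I(A{:}B;Y).$$

*Proof.* For the second inequality, describe the copies one after another, each with an optimal descriptor.

For the first, let $\mathcal T$ be a randomized descriptor of $Y^{(n)}$ of length $L$, and put

$$Z_s=(A_{(1)},\dots,A_{(s-1)},B_{(s+1)},\dots,B_{(n)}).$$

The tuples $(Z_s,A_{(s)})$ and $(Z_{s+1},B_{(s+1)})$ contain the same variables. Telescoping gives

$$I(A^{(n)};T_\tau\mid\tau)-I(B^{(n)};T_\tau\mid\tau)=\sum_{s=1}^n\Big[I(A_{(s)};T_\tau\mid Z_s,\tau)-I(B_{(s)};T_\tau\mid Z_s,\tau)\Big].\tag{18}$$

The pair $(T_0,Z_s)$ is independent of $Y_{(s)}$. The pair $(T_L,Z_s)$ determines $Y_{(s)}$ and is independent of $(A_{(s)},B_{(s)})$ given $Y_{(s)}$. So $\mathcal T_s=((T_t,Z_s))_{t=0}^L$ is a randomized descriptor of $Y_{(s)}$.

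Take positive parts in Equation (18), and use the convexity and subadditivity of $x^+$. The unique information (4) of $\mathcal T$ is then at most the sum of those of the $\mathcal T_s$. Each of these is at most $I(A;Y)-\tilde I_L(A{:}B;Y)$, and $I(A^{(n)};Y^{(n)})=nI(A;Y)$. ∎

**Theorem 8 (Length and accuracy).** *Fix $K\ge2$ and $0<\delta<1-1/K$. There are $c_1,c_2,m_0>0$, depending only on $K$ and $\delta$, such that for $m\ge m_0$ and $0\le\Delta\le(1-1/K-\delta)\log m$,*

$$c_1\Big(\frac{\log m}{1+\Delta}+\log\log m\Big)\le\log\Lambda_K(m,\Delta)\le c_2\Big(\frac{\log m}{1+\Delta}+\log\log m\Big).$$

*For $\Delta\ge(1-1/K)\log m$, we have $\Lambda_K(m,\Delta)=1$.*

*Proof.* The last statement is Theorem 2. Write $\Lambda=\Lambda_K(m,\Delta)$ and $\gamma=\log(eK)$.

*Upper bound.* If $\Delta<\gamma$, use $\Lambda\le m$. Otherwise put $r=\lfloor\Delta/\gamma\rfloor$, so that $(1+\Delta)/(3\gamma)\le r\le\log m$. Theorem 1 gives

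$$\log\Lambda\le\log(K+1)+\log\log m+3\gamma\,\frac{\log m}{1+\Delta}.$$

*First lower bound.* In example Hash, take $b=\lceil2K/\delta\rceil$, and let $N$ be the largest multiple of $K$ with $Nb\le\log m$. Then $Nb\ge\log m-Kb$ and $KN\le\frac\delta2\log m$. Equation (6) with $L=\Lambda$ gives

$$\Lambda\ge\frac{\delta}{2b}\log m-K.$$

*Second lower bound.* Put $n=\lfloor2^{20}\Delta\rfloor+1$ and $d=\lfloor(\log m)/n\rfloor-2$. If $d\ge2$, take $n$ independent copies of example Race, repeating one source if $K>2$. The target has at most $2^{(d+2)n}\le m$ outcomes. By Theorem 6 with $\kappa=1/2$ and Theorem 7, every length $L\le2^{d/2-1}$ leaves a gap of at least $2^{-20}n>\Delta$. Hence $\log\Lambda\ge d/2-1$, which also holds trivially if $d<2$. Since $n\le2^{20}(1+\Delta)$, this proves Equation (8).

Averaging the two lower bounds on $\log\Lambda$ completes the proof for large $m$. ∎

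### A.5 Expiring keys

We use two published results.

- **One-message key agreement** ([10]; [13, Chapter 17] for this secrecy criterion). Suppose that Alice, Bob and Eve hold the three components of independent copies of a finite triple $(X,X',X'')$. Every non-negative rate below $I(X;X')-I(X;X'')$ is achievable with one public message from Alice, under conditions (9) with $R=1$.
- **Conditional strong functional representation** [14, Theorem 1 and Equation (2)]. For finite $(X,U,V)$, one can represent $V$ as a function of $(X,U,Z)$, with $Z$ independent of $(X,U)$, so that
$$H(V\mid U,Z)\le I(X;V\mid U)+\log\big(I(X;V\mid U)+1\big)+4.$$

**Theorem 9 (Rate with $R$ rounds).** *Equations (10) and (11) hold for every system with two sources and every $R\ge1$.*

*Proof. Converse.* Suppose that both quantities in Equation (9) are at most $\epsilon$. Fano's inequality gives $H(S_j\mid A^{(n)},\Pi_j)\le1+\epsilon\log|\mathbb S_j|$. Therefore

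$$(1-\epsilon)\log|\mathbb S_j|\le I(A^{(n)};S_j\mid\Pi_j)-I(B^{(n)};S_j\mid\Pi_j)+1+\epsilon.$$

Define a randomized descriptor of $Y^{(n)}$ by taking $T_0$ constant and

$$T_{2j-1}=\Pi_j,\qquad T_{2j}=(\Pi_j,S_j),\qquad T_{2R+1}=(T_{2R},Y^{(n)}).$$

Sum the inequality over $j$, and apply Equation (18) averaged over the nodes of each odd level. The mutual information terms become a sum of $n$ expressions of the form in Equation (10), one for each $\mathcal T_s$. Divide by $n$, and let $n\to\infty$ and $\epsilon\to0$.

*Achievability.* Fix $\mathcal T$. Alice generates its levels independently for each copy of $Y$. In round $j$ she publishes $T_{2j-1}^{(n)}$. In the same message, and with fresh private randomness, she runs one-message key agreement for

$$X=T_{2j},\qquad X'=(A,T_{2j-1}),\qquad X''=(B,T_{2j-1}).$$

Here $I(X;X')-I(X;X'')$ is the $j$-th term of Equation (10). If it is not positive, she uses a constant key. The earlier messages and keys are functions of $T_{2j-1}^{(n)}$ and of independent private randomness, so they give Eve no further information. This proves Equation (10).

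*Equation (11).* The upper bound follows from Equations (4) and (10). For the lower bound, let $\mathcal T$ have length $R$. Put $T'_0=T_0$, and $T'_{2j-1}=T_{j-1}$ for $j=1,\dots,R+1$. Let $T'_{2j}$ reveal $T_j$ at those nodes of $T_{j-1}$ where $\operatorname{adv}>0$, and nothing new at the others. The sum in Equation (10) for $\mathcal T'$ equals the unique information (4) of $\mathcal T$. ∎

**Theorem 10 (Rate with arbitrarily many rounds).** *For every system with two sources, the limit in Equation (12) exists and that equation holds.*

*Proof.* Put $u_n=I(A;Y)-\frac1nI(A^{(n)}{:}B^{(n)};Y^{(n)})$. Theorem 7 and Equation (11) give

$$u_n\le I(A;Y)-\inf_L\tilde I_L(A{:}B;Y)=C_\infty(A\|B).$$

For the reverse bound, fix $R$ and a descriptor $\mathcal T$ in Equation (10). We may take $T_0$ constant. Put $V_t=T_t^{(n)}$. By strong functional representation, generate each $V_t$ from $Y^{(n)}$, $V_{t-1}$ and a variable $Z_t$. Take the $Z_t$ independent of each other and of the system, and let $Z$ be their tuple. Summing the entropy bounds over levels gives

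$$I(Y^{(n)};Z\mid V_t)=H(V_t\mid Z)-I(Y^{(n)};V_t)=O(\log n),$$

with a constant that depends only on $R$ and $|\mathbb Y|$. The source $A^{(n)}$ is independent of $Z$, and it is independent of $(V_t,Z)$ given $Y^{(n)}$. Hence

$$0\le I(A^{(n)};V_t\mid Z)-nI(A;T_t)=I(A^{(n)};Z\mid V_t)\le I(Y^{(n)};Z\mid V_t).$$

The same holds for $B$.

For almost every value of $Z$, the $V_t$ form a deterministic descriptor of $Y^{(n)}$. Take differences of the last display between consecutive levels. Averaged over $Z$, the sum in Equation (10) for this descriptor equals $n$ times the sum for $\mathcal T$, up to $O(\log n)$. Some value of $Z$ attains at least the average, and by Equation (4) its sum is at most $nu_n$. Taking the supremum over $\mathcal T$ and $R$ gives $\liminf_nu_n\ge C_\infty(A\|B)$. ∎

**Theorem 11 (The value of further rounds).** *Let $R\ge1$.*

1. *Every system satisfies $C_R(A\|B)\le R\,C_1(A\|B)$.*
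2. *For every integer $b\ge1$ there is a system with $|\mathbb Y|=2^{(2R+1)b}$ such that $C_1(B\|A)\le b$, $C_R(B\|A)\ge Rb-2R-1$, and*
$$\big[I(A;Y)-C_R(A\|B)\big]-\big[I(B;Y)-C_R(B\|A)\big]\ge b-3R-2.$$
3. *If $0<\kappa<1$ and $4R+2\le2^{(1-\kappa)d}$, example Race satisfies $C_\infty(A\|B)-C_R(A\|B)\ge2^{-16}\kappa^4$.*

*Proof.* Each term of Equation (10) is at most $C_1$, which proves property one.

For property two, use the sources of example Hash with $N=2R+1$, giving the odd positions to $A$ and the even positions to $B$. Raising every even position by one gives a sublist of the odd positions. Dropping the last odd position and raising the others by one gives the even positions. By Theorem 3,

$$0\le f_{\text{odd}}-f_{\text{even}}\le b.$$

Every term of Equation (10) is therefore at most $b$, in either direction. This gives $C_1(B\|A)\le b$ and $C_R(A\|B)\le Rb$. The descriptor $T_t=W_{\le t}$ and property four of Theorem 3 give

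$$C_R(B\|A)\ge R(b-1)-(R+1),\qquad I(A;Y)\ge(R+1)(b-1),\qquad I(B;Y)\le Rb.$$

The first bracket in the statement is thus at least $b-R-1$, and the second is at most $2R+1$.

For property three, Equation (11) gives $C_\infty(A\|B)\ge I(A;Y)-I(A{:}B;Y)$ and $C_R(A\|B)\le I(A;Y)-\tilde I_{2R+1}(A{:}B;Y)$. Apply Theorem 6 with $L=2R+1$. ∎
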